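# A Randomized Interior Point Method without Self-Concordance for Convex Objectives with Diagonally Conditioned Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A widely used preconditioner in interior point methods keeps the constraints and replaces the Hessian with its diagonal. It works well when the eigenvalues of the diagonally scaled Hessian stay in an interval $[\alpha,\beta]$. Bounds on the number of interior point iterations usually need a second hypothesis, such as self-concordance. We show that the first hypothesis is enough. Let a convex, possibly nonsmooth function of $n$ variables satisfy it throughout a box, and let $\kappa=\beta/\alpha$ be known. We give a randomized method that minimizes this function over the box subject to linear equations, to relative accuracy $\epsilon$ in the objective and in the equations. It takes $O(\kappa^{7/2}\sqrt n\,\log n\,\log(n\kappa/\epsilon))$ iterations, each of which factorizes one constraint preconditioner with a diagonal leading block. The objective is accessed only through $n^{3/2}$ function values, up to factors polynomial in $\kappa$ and in logarithms. The best known bound for general convex functions has order $n^2$. The proof rests on a spectral theorem: the covariance matrix of the Gibbs distribution of such a function is within a factor $\kappa$ of its own diagonal.

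**Keywords:** interior-point methods, constraint preconditioners, entropic barrier, Gibbs sampler

## 1. Introduction

An interior point method for the convex program

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal B=[0,1]^n \tag{1}$$

spends most of its time on linear systems with the first of the matrices

$$H=\begin{bmatrix}-Q-\Theta^{-1}&A^T\\A&0\end{bmatrix},\qquad P=\begin{bmatrix}E&A^T\\A&0\end{bmatrix}. \tag{2}$$

Here $Q=\nabla^2f(x)$, the positive diagonal matrix $\Theta$ comes from the barrier, and $A\in\mathcal R^{m\times n}$ has full row rank. Any finite bounds on the variables can be scaled to those in (1).

Bergamaschi, Gondzio and Zilli [4] precondition $H$ with $P$, taking $E=-\mathrm{diag}(Q)-\Theta^{-1}$. This is a constraint preconditioner [14, 21], and its factors can be far sparser than those of $H$. For both quadratic and nonlinear programs they bound the spectrum of $P^{-1}H$ by that of the diagonally scaled Hessian. The preconditioner is therefore uniformly good if

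$$\alpha\,\mathrm{diag}(\nabla^2f(x))\preceq\nabla^2f(x)\preceq\beta\,\mathrm{diag}(\nabla^2f(x))\quad\text{for all }x, \tag{3}$$

with a moderate ratio $\kappa=\beta/\alpha$.

This controls the cost of one Newton step. It gives no bound on the number of steps, because (3) allows the curvature to change abruptly and even allows kinks. We ask whether (3) alone makes the whole problem nearly as cheap as a linear program with the same matrix $A$.

We prove that it does, provided that randomization is allowed and an $\epsilon$ fraction of the initial residual in $Ax=b$ is tolerated (Theorem 5.5). Up to factors polynomial in $\kappa$ and in logarithms, the method needs:

- $\sqrt n$ factorizations of matrices $P$ with diagonal $E$; and
- $n^{3/2}$ values of $f$, and no derivatives.

The dependence on $1/\epsilon$ is polylogarithmic. No Lipschitz, strong convexity or self-concordance constant appears.

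Earlier results cover other situations. The theory of Nesterov and Nemirovskii [22] gives order $\sqrt n$ iterations for every convex program through the universal barrier, whose Newton systems are in general dense and expensive to form. Block diagonal systems are available when the objective is separable over small blocks [17]. Sums of functions of a few variables can be minimized with a nearly linear number of calls to the individual terms [9], but this needs the decomposition and does not lead to the matrices $P$. Relative smoothness [20] reduces (1) to separable problems if $\nabla^2f$ is comparable with the Hessian of one fixed separable function. Condition (3) does not imply this (Section 2.1). To our knowledge, the best bounds for the whole class (3) were those for arbitrary convex functions: about $n^2$ function values [16, 23] and about $n^3$ further operations [16].

Our method follows the mean of the distribution with density proportional to $\exp(-tf(x)+y^TAx)$. This path underlies simulated annealing [13] and the entropic barrier [7]. The connection was made in [1], and a sampling-based interior point method was analyzed in [3]. Estimating a full covariance matrix, however, takes at least $n$ samples and produces a dense system.

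We show that under (3) the covariance can be replaced with its diagonal, and that samples can be generated rapidly one coordinate at a time. Ascolani, Lavenant and Zanella [2] proved rapid convergence of this sampler, in a stronger entropy form, when the curvature is measured against a fixed diagonal matrix. In (3) the diagonal varies with $x$. We handle this by an integration by parts argument of the kind used by Helffer [12] and Ledoux [15] for spin systems. We take the hyperbolic cosine potential and the dyadic updating of estimates from robust interior point methods [5, 8, 18]. The noisy threshold that lets us reuse samples comes from adaptive data analysis [10].

Section 2 describes the class of functions and the central path, and Section 3 states the method. Section 4 contains the spectral analysis. In Section 5 we prove the complexity bounds and treat a small number of nonlinear constraints. Section 6 gives our conclusions.

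## 2. The problem class and its central path

### 2.1. Diagonally conditioned functions

Let $0<\alpha\le1\le\beta$ and $n\ge2$. We denote by $\mathcal F(\alpha,\beta)$ the set of continuous convex functions on $\mathcal B$ that satisfy (3) in the interior, in the sense of distributions. Since (3) is linear in $f$, this set is a convex cone, closed under uniform limits. It contains all affine functions and all continuous separable convex functions.

It also contains functions that are far from separable. Consider

$$f(x)=\sum_k\Big(\sum_i h_{ki}(x_i)^2\Big)^{\nu/2},\qquad \nu>1,$$

with arbitrary continuous convex $h_{ki}\ge0$, and put $\beta=\max\{\nu-1,1/(\nu-1)\}$. The Hessian of $\|u\|^\nu$ has condition number $\beta$. For smooth positive $h_{ki}$, the chain rule therefore places the Hessian of each term between a diagonal matrix and $\beta$ times that matrix. Taking limits gives $f\in\mathcal F(1/\beta,\beta)$.

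Already $(x_1^2+x_2^2)^2$ has a Hessian that is not comparable with that of any separable function. Its second derivative in $x_1$ vanishes at $(0,0)$ but not at $(0,1)$.

Every $V\in\mathcal F(\alpha,\beta)$ is a uniform limit of members of the class that are smooth on the closed box and have positive definite Hessians. To see this, contract the argument slightly towards the centre of the box, mollify, and add a small multiple of $\|x\|^2$. We call such members *regular*.

### 2.2. The central path

For a continuous convex $V$ on $\mathcal B$, let $\pi_V$ be the distribution with density proportional to $e^{-V}$, and let $X$ have this distribution. We write $\bar x$ for its mean and $C$ for its covariance, and set

$$\sigma_i=C_{ii}^{1/2},\qquad \Sigma=\mathrm{diag}(\sigma),\qquad Z=\Sigma^{-1}(X-\bar x),\qquad R=\Sigma^{-1}C\Sigma^{-1}.$$

We use three known facts.

**(L1)** $\mathbb EV\le\min V+n$ and $\mathrm{Var}\,V\le n$; see [11].

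**(L2)** There is an absolute constant $K$ such that every affine function $Y$ of $X$ with mean zero and variance one satisfies $\mathbb Ee^{|Y|/K}\le K$; see [19]. Hence $\mathbb EY^4=O(1)$ and, by Hölder's inequality, $\mathbb E|Y|$ is bounded below by a positive absolute constant.

**(L3)** If $V$ is smooth with positive definite Hessian, then $\mathrm{Var}\,g\le\mathbb E[\nabla g^T(\nabla^2V)^{-1}\nabla g]$ for smooth $g$. This is the Brascamp–Lieb inequality [6].

For problem (1) we take

$$V(x)=tf(x)-y^TAx,\qquad t>0, \tag{4}$$

which belongs to $\mathcal F(\alpha,\beta)$ whenever $f$ does. The central path is defined by $A\bar x=b$. Since $\partial\bar x/\partial y=CA^T$, its Newton matrix and the associated preconditioner are

$$H_V=\begin{bmatrix}-C^{-1}&A^T\\A&0\end{bmatrix},\qquad P_V=\begin{bmatrix}-\Sigma^{-2}&A^T\\A&0\end{bmatrix}.$$

We cannot afford to compute $\bar x$ accurately. Instead we keep a point $x$ with $Ax=b$ and control the componentwise residual

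$$r=\Sigma^{-1}(\bar x-x).$$

## 3. The iterative method

We assume for now that the centre $x^c=(\frac12,\dots,\frac12)^T$ satisfies $Ax^c=b$. This assumption is removed in Theorem 5.5. The method is given $\kappa$, an accuracy $\epsilon\in(0,\frac12]$, a failure probability $p\in(0,\frac12]$, and a positive bound $\Omega$ on the oscillation $\max_{\mathcal B}f-\min_{\mathcal B}f$.

We work in real arithmetic, with elementary functions and with uniform and Gaussian random numbers. Scalar functions of vectors act componentwise, and $\|\cdot\|$ is the Euclidean norm.

### 3.1. The interior point step

For a small absolute constant $c>0$, set

$$\lambda=\frac{\kappa\log(8n)}{c},\qquad \eta=\frac c\lambda,\qquad \gamma=\frac\eta\kappa,\qquad \delta=\frac{c\,\eta}{\kappa^{5/2}\sqrt n}. \tag{5}$$

Let $T$ be the least integer with $(1+\delta)^T\ge2n/(\eta\epsilon)$. We start from $x=x^c$, $y=0$, $t=\eta/\Omega$ and perform the following steps for $k=0,\dots,T-1$.

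1. Obtain an estimate $\hat z=(\hat r,\log\hat\sigma)$ of $z=(r,\log\sigma)\in\mathcal R^{2n}$, as described in Section 3.2.
2. Set $v=\sinh(\lambda\hat r)/\|\sinh(\lambda\hat r)\|$. If $\hat r=0$, take any unit vector.
3. With $\hat\Sigma=\mathrm{diag}(\hat\sigma)$, solve
$$\begin{bmatrix}-\hat\Sigma^{-2}&A^T\\A&0\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}-\hat\Sigma^{-1}v\\0\end{bmatrix}. \tag{6}$$
4. Update
$$x'=x+\eta\Delta x,\qquad y'=(1+\delta)y+\frac{\eta}{2\kappa}\Delta y,\qquad t'=(1+\delta)t.$$

The output is the last $x$. The only linear system is (6), whose matrix has the form of $P$ in (2).

### 3.2. The estimates

A *Gibbs step* chooses a coordinate uniformly at random and resamples it from its conditional distribution under $\pi_V$. We carry one random point, the *seed*, through all iterations. Initially it is uniform on $\mathcal B$.

Let $\Lambda=K_0\log(n\kappa/(\epsilon p))$ for a large absolute constant $K_0$, and set

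$$J=\lceil\log_2T\rceil,\qquad \gamma_0=\frac{\gamma}{J+1},\qquad s=\frac{\gamma_0}{8\sqrt{2\Lambda}}.$$

The *level* $j$ of iteration $k\ge1$ is the exponent of the largest power of two dividing $k$. Iteration $0$ has level $J$. Step 1 consists of four operations, all performed with the current $V$. Each $O(\cdot)$ below stands for a sufficiently large constant multiple.

(a) Advance the seed by $O(\kappa n\Lambda)$ Gibbs steps.

(b) Start $O(\Lambda)$ independent chains from copies of the seed. Each discards $O(\kappa n\Lambda)$ steps. It then estimates $z$ from the empirical means and variances of the coordinates over $O(2^j\kappa n/s^2)$ further steps. Let $\tilde z$ be the componentwise median of these estimates.

(c) Form $o$ by adding independent $N(0,s^2)$ noise to the entries of $\tilde z$. If $k=0$, set $\hat z=o$. Otherwise replace $\hat z_i$ with $o_i$ only when $|o_i-\hat z_i|>(J-j+\frac34)\gamma_0$.

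(d) Advance the seed by $O(2^j\kappa^3n\Lambda^2)$ Gibbs steps.

The next distribution depends on the samples, so the seed may be a poor starting point for it. Operation (c) limits this dependence, and operation (d) makes what remains negligible.

## 4. The preconditioner

Throughout this section $V\in\mathcal F(\alpha,\beta)$. For regular $V$ we write $Q=\nabla^2V$.

### 4.1. Spectral analysis

Let $\mathbb E_i$ and $\mathrm{Var}_i$ denote the mean and variance conditional on all coordinates except the $i$th. For regular $V$ define

$$\partial_i^*\varphi=(\partial_iV)\varphi-\partial_i\varphi,\qquad \partial^*w=\sum_i\partial_i^*w_i .$$

We call a smooth vector field $w$ on $\mathcal B$ *admissible* if each $w_i$ vanishes on the faces $x_i=0$ and $x_i=1$. Integration by parts then gives $\mathbb E_i\partial_i^*w_i=0$ and $\mathbb E[g\,\partial^*w]=\mathbb E[\nabla g^Tw]$. We need a form of Bochner's identity.

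**Lemma 4.1.** *For regular $V$ and admissible $w$,*

$$\mathbb E(\partial^*w)^2=\mathbb E\Big[w^TQw+\sum_{i,j}\partial_iw_j\,\partial_jw_i\Big].$$

**Proof:** We have $\mathbb E(\partial^*w)^2=\sum_{i,j}\mathbb E[w_j\partial_j\partial_i^*w_i]$ and $\partial_j\partial_i^*w_i=Q_{ij}w_i+\partial_i^*\partial_jw_i$. Integrate the last term by parts in $x_i$. The boundary term contains the product $w_j\partial_jw_i$ on the faces $x_i\in\{0,1\}$. Its first factor vanishes if $j=i$, and its second factor vanishes if $j\ne i$. □

**Theorem 4.2.** *Every $g\in L^2(\pi_V)$ satisfies*

$$\mathrm{Var}\,g\le\frac1\alpha\sum_i\mathbb E\,\mathrm{Var}_i\,g. \tag{7}$$

**Proof:** Both $\mathrm{Var}\,g$ and $\mathbb E\,\mathrm{Var}_i\,g$ are squared distances in $L^2(\pi_V)$ from $g$ to fixed subspaces. They are continuous under uniform convergence of $V$, so we may take $V$ regular. We may also assume $\mathbb Eg=0$.

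Let $u$ be a finite combination of the functions $\prod_i\cos(\pi k_ix_i)$ with integer $k_i$. Then $w=\nabla u$ is admissible, and

$$\sum_{i,j}\partial_iw_j\,\partial_jw_i=\sum_{i,j}(\partial_i\partial_ju)^2\ge\sum_i(\partial_iw_i)^2.$$

We apply Lemma 4.1 to $w$ and then to each of its components separately. By (3) and $\alpha\le1$,

$$\mathbb E(\partial^*w)^2\ge\alpha\sum_i\mathbb E[Q_{ii}w_i^2+(\partial_iw_i)^2]=\alpha\sum_i\mathbb E(\partial_i^*w_i)^2 .$$

Consequently

$$\mathbb E[g\,\partial^*w]=\sum_i\mathbb E[(g-\mathbb E_ig)\,\partial_i^*w_i]\le\Big(\frac1\alpha\sum_i\mathbb E\,\mathrm{Var}_i\,g\Big)^{1/2}\big(\mathbb E(\partial^*w)^2\big)^{1/2}.$$

It remains to show that $\partial^*\nabla u$ can approximate $g$ in $L^2$. The Lax–Milgram theorem gives $u_*\in H^1(\mathcal B)$ with $\mathbb E[\nabla u_*^T\nabla\varphi]=\mathbb E[g\varphi]$ for all $\varphi\in H^1(\mathcal B)$. Replacing $\varphi$ with $\varphi e^V$ shows that $u_*$ is a weak solution of the Neumann problem

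$$-\Delta u_*=g-\nabla V^T\nabla u_*\in L^2.$$

The partial sums $u$ of its cosine series therefore converge to $u_*$ in $H^1$, and their Laplacians converge to $\Delta u_*$ in $L^2$. Hence $\partial^*\nabla u=\nabla V^T\nabla u-\Delta u\to g$. □

We now show that the covariance inherits the conditioning of the Hessian.

**Theorem 4.3.** *The correlation matrix of $\pi_V$ satisfies*

$$\kappa^{-1}I\preceq R\preceq\alpha^{-1}I\preceq\kappa I.$$

**Proof:** The upper bound is (7) for $g=a^TX$, because $\mathbb E\,\mathrm{Var}_iX_i\le\sigma_i^2$.

For the lower bound we may take $V$ regular. Let $e^{-U_i}$ be the density of $X_i$. Differentiating twice and applying (L3) in the remaining coordinates gives

$$U_i''=\mathbb E[Q_{ii}\mid X_i]-\mathrm{Var}(\partial_iV\mid X_i)\ge\mathbb E[Q_{ii}-Q_{i,-i}Q_{-i,-i}^{-1}Q_{-i,i}\mid X_i].$$

The Schur complement equals $\min\{h^TQh:h_i=1\}$, which is at least $\alpha Q_{ii}$. Thus

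$$\mathbb E[Q_{ii}\mid X_i]\le U_i''/\alpha. \tag{8}$$

Define

$$\psi_i(u)=e^{U_i(u)}\int_u^1(\tau-\bar x_i)e^{-U_i(\tau)}\,d\tau .$$

This function vanishes at $0$ and $1$ and satisfies $U_i'\psi_i-\psi_i'=u-\bar x_i$. Integration by parts and Lemma 4.1 in one dimension give

$$\mathbb E\psi_i=\sigma_i^2,\qquad \mathbb E[U_i''\psi_i^2+\psi_i'^2]=\sigma_i^2.$$

The field $w_i=a_i\psi_i(x_i)$ is admissible and has a diagonal Jacobian. By Lemma 4.1, (3) and (8),

$$\mathbb E(\partial^*w)^2\le\sum_ia_i^2\,\mathbb E[\beta Q_{ii}\psi_i^2+\psi_i'^2]\le\kappa\sum_ia_i^2\sigma_i^2.$$

Also $\mathbb E[a^T(X-\bar x)\,\partial^*w]=\sum_ia_i^2\sigma_i^2$. The Cauchy–Schwarz inequality now yields $a^TCa\ge\kappa^{-1}\sum_ia_i^2\sigma_i^2$. □

**Corollary 4.4.**

(i) *All eigenvalues of $P_V^{-1}H_V$ lie in $[1/\kappa,\kappa]$.*

(ii) *The transition operator of a Gibbs step is self-adjoint on $L^2(\pi_V)$. On functions of mean zero its spectrum lies in $[0,1-1/(\kappa n)]$.*

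(iii) *If $\varphi_i(X_i)$, $i=1,\dots,n$, have mean zero and variance at most $K_1$, then every $G\in L^2(\pi_V)$ satisfies $\sum_i(\mathbb E[\varphi_iG])^2\le\kappa K_1\,\mathbb EG^2$.*

**Proof:** (i) As in [4, 14], an eigenvector $(h,h')$ for an eigenvalue other than one has $Ah=0$ and $h\ne0$. The eigenvalue is then $h^*C^{-1}h/h^*\Sigma^{-2}h$.

(ii) The operator is the average of the orthogonal projections $\mathbb E_i$, and (7) is the stated gap.

(iii) By (7), $\mathrm{Var}\sum_ia_i\varphi_i\le\kappa K_1\|a\|^2$. Apply the Cauchy–Schwarz inequality with $a_i=\mathbb E[\varphi_iG]$. □

### 4.2. The objective near the mean

Our iterates are close to $\bar x$ only componentwise, and $\|r\|$ may be large. We need to know that such points have good objective values.

**Lemma 4.5.** *If $x\pm h\in\mathcal B$ and $|u_i|\le|h_i|/(3\sqrt\kappa)$ for all $i$, then*

$$V(x+u)+V(x-u)\le V(x+h)+V(x-h).$$

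**Proof:** We may take $V$ regular. Let $B(w)=V(x+w)-V(x)-\nabla V(x)^Tw$. Then $\nabla B(w)=\bar Qw$, where $\bar Q$ is the average of $Q$ over the segment from $x$ to $x+w$. This average satisfies (3). With $\bar D=\mathrm{diag}(\bar Q)$ we obtain

$$\sum_i|w_i||(\bar Qw)_i|\le(w^T\bar Dw)^{1/2}(w^T\bar Q\bar D^{-1}\bar Qw)^{1/2}\le\sqrt\kappa\;w^T\bar Qw.$$

It follows that $B$ is nonincreasing in $\tau\ge0$ along the curve $w_i(\tau)=e^{-\tau(1-\theta_i)}h_i$ whenever $\|\theta\|_\infty\le1/\sqrt\kappa$. The points $x+w(\tau)$ stay in $\mathcal B$.

Take $\tau=1$ for the pairs $(h,\theta)$ and $(-h,-\theta)$. The midpoint of the two resulting vectors has entries $e^{-1}\sinh(\theta_i)h_i$, and we can choose $\theta$ so that it equals $u$. Convexity gives $2B(u)\le B(h)+B(-h)$. The same holds for $-u$, and we add the two inequalities. □

**Theorem 4.6.** *There is an absolute constant $c_0>0$ such that $\|\Sigma^{-1}(\bar x-x)\|_\infty\le c_0/\sqrt\kappa$ implies $x\in\mathcal B$ and $V(x)\le\min V+2n$.*

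**Proof:** Normalize $\min V=0$. Let $X,X'$ be independent with distribution $\pi_V$, and put

$$Y=\frac{X+X'}2,\qquad h=\frac{X-X'}2,\qquad u_i=(x_i-\bar x_i)\frac{|h_i|}{\mathbb E|h_i|}.$$

By Jensen's inequality and (L2), $\mathbb E|h_i|\ge\frac12\mathbb E|X_i-\bar x_i|\ge3c_0\sigma_i$ for a suitable $c_0$. Hence $Y\pm u\in\mathcal B$, and Lemma 4.5 gives $V(Y+u)\le V(X)+V(X')$. Since $x=\mathbb E(Y+u)$, Jensen's inequality and (L1) finish the proof. □

## 5. Complexity results

### 5.1. Analysis of one step

Let $\Phi(r)=\sum_i\cosh(\lambda r_i)$. By (5), the bound $\Phi\le4n$ implies $\|r\|_\infty\le c/\kappa$. This bound holds at the start. Indeed, the initial density is within a factor $e^{\pm\eta}$ of the uniform one, so $\lambda|r_i|=O(c)$.

Primes denote quantities after a step. We write $\chi^2(\pi\|\pi')=\int(d\pi/d\pi')\,d\pi-1$.

**Lemma 5.1.** *Let $c$ be small enough. If $\Phi(r)\le4n$ and $\|\hat z-z\|_\infty\le\gamma$, then*

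$$\Phi(r')\le4n,\qquad \|z'-z\|=O(\eta),\qquad \chi^2(\pi_V\|\pi_{V'})\le1.$$

**Proof:** In this proof the constants in $O(\cdot)$ do not depend on $c$.

*The direction.* By (6), $v$ is the sum of the orthogonal vectors $v_1=-\hat\Sigma A^T\Delta y$ and $v_2=\hat\Sigma^{-1}\Delta x$. Put

$$\Gamma=\Sigma\hat\Sigma^{-1},\qquad M=\frac{\Gamma R\Gamma}{2\kappa},\qquad d=Mv_1+v_2,\qquad \omega^2=v_1^TMv_1+\|v_2\|^2 .$$

Theorem 4.3 gives $(4\kappa^2)^{-1}I\preceq M\preceq I$. In particular $|v_2^TMv_1|\le\omega^2/2$, and so

$$\frac1{2\kappa}\le\omega\le1,\qquad v^Td\ge\frac{\omega^2}2,\qquad \|d\|\le\sqrt2\,\omega. \tag{9}$$

*The new distribution.* Up to an additive constant, $V'=V+W$, where

$$W=\delta(V-\mathbb EV)+\ell,\qquad \ell=\frac{\eta}{2\kappa}v_1^T\Gamma Z .$$

Put $h=\eta\omega/\sqrt\kappa$. Then $\mathrm{Var}\,\ell\le h^2$ and $\delta\sqrt n\le4c\omega h$.

Applying (L1) to $(1+\tau)V$ shows that the second derivative of $\tau\mapsto\log\mathbb Ee^{-\tau(V-\mathbb EV)}$ is at most $4n$ for $|\tau|\le\frac12$. Hence $\mathbb Ee^{|V-\mathbb EV|/(2\sqrt n)}\le4$. Together with (L2), this gives $\mathbb Ee^{|W|/(K_2h)}\le K_2$ for an absolute constant $K_2$.

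Since $|e^{-W}-1+W|\le W^2e^{|W|}$ and $h\le c$, the density ratio satisfies

$$\frac{d\pi_{V'}}{d\pi_V}=\frac{e^{-W}}{\mathbb Ee^{-W}}=1-W+O(h^2)\quad\text{in }L^2(\pi_V). \tag{10}$$

Similarly $\chi^2(\pi_V\|\pi_{V'})=\mathbb Ee^W\,\mathbb Ee^{-W}-1=O(h^2)\le1$.

*The new residual.* Let $a_i$ and $\tilde a_i$ be the means of $Z_i$ and $Z_i^2-1$ under $\pi_{V'}$. From (10), (L2) and Corollary 4.4(iii) we obtain $\|a\|+\|\tilde a\|=O(\sqrt\kappa h)=O(\eta\omega)$. They also give

$$a=-\mathbb E[Z\ell]+O\big(\sqrt\kappa(\delta\sqrt n+h^2)\big)=-\eta\Gamma^{-1}Mv_1+O(c\eta\omega^2),$$

where the errors are measured in the Euclidean norm.

Since $(\sigma_i'/\sigma_i)^2=1+\tilde a_i-a_i^2$, we have $\|\log\sigma'-\log\sigma\|=O(\eta\omega)$. Moreover,

$$r_i'=\frac{\sigma_i}{\sigma_i'}\big(r+a-\eta\Gamma^{-1}v_2\big)_i .$$

The entries of the vector in parentheses are $O(c/\kappa+\eta\omega)=O(c\omega)$, and $\|\Gamma^{-1}-I\|=O(\gamma)=O(c\omega)$. Therefore

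$$r'-r=-\eta d+O(c\eta\omega^2).$$

For small $c$, (9) now gives

$$\|r'-r\|\le2\eta\omega,\qquad v^T(r'-r)\le-\eta\omega^2/4. \tag{11}$$

This also proves the bound on $\|z'-z\|$.

*The potential.* Let $N=\|\cosh(\lambda r)\|$. If $N<2\sqrt n$, then $\Phi(r)<2n$ and $\Phi(r')\le e^{2c}\Phi(r)\le4n$.

Otherwise put $g=\sinh(\lambda r)$ and $\hat g=\sinh(\lambda\hat r)$. Then $\|g\|\ge N/2$ and $\|g-\hat g\|\le2\lambda\gamma N\le4c\omega N$. Taylor's formula and (11) yield

$$\Phi(r')-\Phi(r)\le\lambda g^T(r'-r)+\lambda^2N\|r'-r\|^2\le\lambda\eta\omega^2\Big(-\frac{\|\hat g\|}4+12cN\Big).$$

The right-hand side is negative for small $c$. □

From now on $c\le c_0$ is fixed so that Lemma 5.1 holds.

### 5.2. Analysis of the estimates

Call an iteration of level $j$ *accurate* if, after operation (c),

$$\|\hat z-z\|_\infty\le(J+1-j)\gamma_0,$$

and every entry just replaced has error at most $\gamma_0/4$. As long as the iterations are accurate, Lemma 5.1 applies to each of them.

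**Lemma 5.2.** *All iterations are accurate with probability $1-O(Tne^{-\Lambda})$. With the same probability, each iteration of level $j$ replaces $O(4^j\kappa^2J^2)$ entries of $\hat z$.*

**Proof:** By the *history* we mean the sequence of iterates and of vectors $\hat z$ produced so far. Fix a history in which the iterations before $k$ were accurate. Suppose that, given this history, the distribution of the seed has $\chi^2$ divergence at most one from the current $\pi_V$. This is true for $k=0$.

We show that, after changing the outcome of iteration $k$ with probability $O(ne^{-\Lambda})$, the same holds for $k+1$. Summing these probabilities then proves the lemma.

*Accuracy of the samples.* By Corollary 4.4(ii), operation (a) brings the seed within total variation distance $e^{-\Lambda}$ of $\pi_V$. By coupling, we may treat it as an exact sample $X$.

For a stationary chain, the averages of $Z_i$ and $Z_i^2$ over $L$ steps have variance $O(\kappa n/L)$. Since $|r_i|\le1$, one chain in (b) estimates any given entry of $z$ within $\epsilon_j=2^{-j/2}s$ with probability at least $7/8$.

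Now regard this success probability as a function of $X$. Because of the discarded steps, its variance is at most $e^{-\Lambda}/64$. It is therefore at least $3/4$, except with probability $e^{-\Lambda}$. Given $X$ the chains are independent, so Hoeffding's inequality applies to their median. Including the Gaussian noise, we obtain

$$\|\tilde z-z\|_\infty\le\epsilon_j,\qquad \|o-z\|_\infty\le\gamma_0/4, \tag{12}$$

except with probability $O(ne^{-\Lambda})$. Under (12), the rule in (c) makes the iteration accurate.

*Few entries can change.* For $k\ge1$ define, with $\hat z$ taken before (c),

$$\mathcal I=\{i:|\hat z_i-z_i|>(J-j+\tfrac12)\gamma_0\}.$$

This set is determined by the history. Under (12), no entry outside it is replaced.

Iteration $k-2^j$ had level at least $j+1$. Thus each present entry of $\hat z$ had error at most $(J-j)\gamma_0$ at that iteration or at a later replacement. For $i\in\mathcal I$, the absolute changes of $z_i$ over the last $2^j$ steps must therefore sum to more than $\gamma_0/2$. By Lemma 5.1 and the triangle inequality, the vector of these sums has norm $O(2^j\eta)$. Hence

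$$|\mathcal I|=O(4^j\eta^2/\gamma_0^2)=O(4^j\kappa^2J^2). \tag{13}$$

For $k=0$ let $\mathcal I$ contain all indices. Then (13) holds because $4^J\ge T^2\ge2n$.

*The seed forgets the estimate.* Let $u$ be the restriction of $\tilde z-z$ to $\mathcal I$, with its entries clipped to $[-\epsilon_j,\epsilon_j]$. Let $\bar o$ be $z_{\mathcal I}+u$ plus the noise from (c). Under (12) we have $\bar o=o_{\mathcal I}$, so the new history is a function of the old history and $\bar o$.

Write $\rho(\cdot\mid X)$ and $\rho(\cdot)$ for the conditional and unconditional densities of $\bar o$. Let $\phi$ be the density of the noise on $\mathcal I$, and let $u'$ be an independent copy of $u$. Jensen's inequality, applied to the numerator and to the denominator, gives

$$\mathbb E\int\frac{\rho(w\mid X)^2}{\rho(w)}\,dw\le\mathbb E\int\frac{\phi(w-u)^2}{\phi(w-u')}\,dw=\mathbb E\,e^{\|u-u'\|^2/s^2}\le e^{4|\mathcal I|2^{-j}}.$$

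The left-hand side is one plus the mean, over $\bar o$, of the $\chi^2$ divergence of the conditional distribution of $X$ from $\pi_V$. By (13), the exponent on the right is $O(2^j\kappa^2\Lambda^2)$.

Each Gibbs step multiplies this divergence by at most $(1-1/(\kappa n))^2$. After (d), the pair formed by $\bar o$ and the seed is therefore within total variation distance $e^{-\Lambda}$ of an independent pair in which the seed has distribution $\pi_V$. We couple it with such a pair. In the rare event $\|\bar o-z_{\mathcal I}\|_\infty>\gamma_0/4$, we replace $\bar o$ with $z_{\mathcal I}$.

The resulting history is accurate, and given this history the seed has distribution $\pi_V$. By Lemma 5.1, its divergence from $\pi_{V'}$ is at most one. □

Gibbs steps can be carried out from function values by a standard rejection scheme.

**Lemma 5.3.** *Let $\varphi$ be continuous and convex on $[0,1]$, with oscillation at most $S\ge2$. After $O(\log S)$ evaluations, the density proportional to $e^{-\varphi}$ can be sampled by rejection, with one evaluation per trial and acceptance probability at least $1/O(\log S)$.*

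**Proof:** Run ternary search until the remaining interval is shorter than $1/S$. The copy of $[0,1]$ shrunk by $1/S$ about a minimizer then contains a discarded point. Hence the best evaluated point $u_0$ satisfies $\varphi(u_0)\le\min\varphi+1$.

Divide each side of $u_0$ into cells by halving the distance to $u_0$ a total of $\lceil\log_2S\rceil$ times. On a cell whose endpoint nearer to $u_0$ is $a$, convexity gives $\varphi\ge\varphi(a)-1$. We use the constant envelope $e^{1-\varphi(a)}$ on that cell.

There is also an interval of the same length on which $\varphi\le\varphi(a)+1$. It is the interval between $u_0$ and $a$, or the cell itself if $a=u_0$. Each cell thus has envelope mass at most $e^2\int e^{-\varphi}$. □

### 5.3. Linear constraints

**Theorem 5.4.** *Let $f\in\mathcal F(\alpha,\beta)$ have oscillation at most $\Omega$, and let $Ax^c=b$. Let $f^*$ be the optimal value of (1). With probability at least $1-p$, the method returns a feasible $x$ with $f(x)\le f^*+\epsilon\Omega$. It solves*

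$$T=O\big(\kappa^{7/2}\sqrt n\,\log n\,\log(n\kappa/\epsilon)\big) \tag{14}$$

*systems (6). It uses $\kappa^{17/2}n^{3/2}\Lambda^{O(1)}$ values of $f$, and as many operations apart from these solves and $O(T)$ products with $A^T$.*

**Proof:** Suppose that all iterations are accurate. Then $\Phi\le4n$ throughout, and Theorem 4.6 applies to every iterate. Let $x^*$ be optimal. Since $Ax=Ax^*$, we obtain $x\in\mathcal B$ and

$$t\,(f(x)-f^*)=V(x)-V(x^*)\le2n .$$

At termination $t\ge2n/(\epsilon\Omega)$, which gives the required accuracy. The bound (14) follows from (5).

An iteration of level $j$ makes $2^j\kappa^5n\Lambda^{O(1)}$ Gibbs steps, and the sum of $2^j$ over all iterations is $O(TJ)$. The empirical moments cost $O(1)$ operations per step, because a coordinate's sums need updating only when it changes.

It remains to bound the cost of a Gibbs step. The linear part of (4) takes the same value at $x$ and at $x^c$. By Theorem 4.6, this value exceeds its minimum over $\mathcal B$ by at most $2n+t\Omega$. The box is symmetric about $x^c$, so $V$ has oscillation at most $4n+3t\Omega=O(n/\epsilon)$.

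By Lemma 5.3, a Gibbs step then needs $O(\Lambda^2)$ values, except with probability $e^{-\Lambda}$. We stop the method if this limit is exceeded. For large $K_0$, these exceptions and those of Lemma 5.2 have total probability at most $p$. □

We can now prove the main result, which needs no interior feasible point.

**Theorem 5.5.** *Let (1) be feasible, and let $f\in\mathcal F(\alpha,\beta)$ have oscillation at most $\Omega$. Given $\kappa$ and $\Omega$, a randomized method finds, with probability at least $1-p$, a point $x\in\mathcal B$ with*

$$f(x)\le f^*+\epsilon\Omega,\qquad Ax-b=\tau(Ax^c-b),\quad 0\le\tau\le\epsilon. \tag{15}$$

*The number of iterations satisfies (14). Each uses one factorization of a matrix $P$ from (2) with diagonal $E$, and two backsolves. The number of values of $f$ is $\kappa^{17/2}n^{3/2}\Lambda^{O(1)}$.*

**Proof:** Add a variable $\xi\in[0,1]$ and consider

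$$\min\ F(x,\xi)=f(x)+\frac{4\Omega}{\epsilon}\xi\quad\text{s.t.}\quad Ax+2\xi(b-Ax^c)=b. \tag{16}$$

The centre of the enlarged box is feasible. The function $F$ belongs to $\mathcal F(\alpha,\beta)$ and has oscillation at most $5\Omega/\epsilon$. The optimal value of (16) is at most $f^*$.

Theorem 5.4 with accuracy $\epsilon^2/5$ gives $F(x,\xi)\le f^*+\epsilon\Omega$. Since $f(x)\ge f^*-\Omega$, we obtain $2\xi\le\epsilon$, and (15) follows. The system (6) for (16) is a matrix $P$ bordered by one row and column, so block elimination solves it with two backsolves. □

The factorizations can also be updated instead of recomputed. By Lemma 5.2, the total number of changes to entries of $\hat\Sigma$ is $O(\kappa^2J^2T^2)=n(\kappa\Lambda)^{O(1)}$. Each is a rank-one change of the normal equations and costs $O(m^2)$ operations. The total arithmetic is therefore at most

$$\big(nm^2+\sqrt n\,\mathrm{nz}(A)+n^{3/2}\big)(\kappa\Lambda)^{O(1)},$$

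where $\mathrm{nz}(A)$ is the number of nonzeros in $A$.

### 5.4. Nonlinear constraints

For nonlinear inequalities, the analysis in [4] concerns the Hessian of the Lagrangian. Imposing (3) on that Hessian gives the following extension.

**Corollary 5.6.** *Add $q\ge1$ continuous convex constraints $g_i(x)\le0$ to (1), and assume that the problem remains feasible, with optimal value $f^*$. Suppose that $f$ and all $g_i$ have oscillation at most $\Omega$, and that $f+u^Tg\in\mathcal F(\alpha,\beta)$ for all $u\ge0$. Then $O(q^2\log(q/\epsilon))$ runs of the method, each with accuracy of order $\epsilon^2/q$, yield a point $x\in\mathcal B$ that satisfies (15) and $g_i(x)\le\epsilon\Omega$ for all $i$, provided that all runs succeed.*

**Proof:** A constraint with $g_i(x^c)\le-\Omega$ is redundant, so we may assume $|g_i|\le2\Omega$. Let $L=F+u^Tg$ and $\mathcal U=[0,2/\epsilon]^q$.

We apply the ellipsoid method on $\mathcal U$, or bisection if $q=1$. At a query $u_k\in\mathcal U$, Theorem 5.4 gives a point $w_k=(x_k,\xi_k)$ feasible for (16) with $L(w_k,u_k)\le f^*+\epsilon\Omega/2$. We discard the set $\{u:g(x_k)^T(u-u_k)\le0\}$.

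The concave function $\Psi(u)=\min_kL(w_k,u)$ is at most $f^*+\epsilon\Omega/2$ at discarded points. Its oscillation on $\mathcal U$ is at most $4q\Omega/\epsilon$. After $O(q^2\log(q/\epsilon))$ steps, comparison of volumes shows that the copy of $\mathcal U$ shrunk by $\epsilon^2/(8q)$ about a maximizer of $\Psi$ contains a discarded point. Hence $\max_{\mathcal U}\Psi\le f^*+\epsilon\Omega$.

Linear programming duality gives convex weights $\theta_k$ with $\max_{u\in\mathcal U}\sum_k\theta_kL(w_k,u)=\max_{\mathcal U}\Psi$. By convexity, $(x,\xi)=\sum_k\theta_kw_k$ satisfies

$$f(x)+\frac{4\Omega}\epsilon\xi+\frac2\epsilon\sum_i\max\{g_i(x),0\}\le f^*+\epsilon\Omega.$$

The claims follow from $f(x)\ge f^*-\Omega$. □

## 6. Conclusions

The spectral condition that justifies dropping the off-diagonal entries of the Hessian also bounds the work needed for the whole optimization problem. If it holds throughout the box with bounded $\kappa$, a linearly constrained convex program can be solved to high accuracy, with high probability, by about $\sqrt n$ factorizations of the constraint preconditioner and about $n^{3/2}$ function values. Neither smoothness nor self-concordance is required.

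This is a complexity result in exact arithmetic, and we report no computations. The powers of $\kappa$ and of the logarithms are large, and we do not claim that they are optimal. Two questions remain open. We do not know whether a nearly linear number of function values suffices, or whether $q$ nonlinear constraints can be handled in about $\sqrt{n+q}$ iterations.

## References

1. J. Abernethy and E. Hazan, "Faster convex optimization: Simulated annealing with an efficient universal barrier," in Proc. ICML, 2016.
2. F. Ascolani, H. Lavenant, and G. Zanella, "Entropy contraction of the Gibbs sampler under log-concavity," arXiv:2410.00858, 2024.
3. R. Badenbroek and E. de Klerk, "Complexity analysis of a sampling-based interior point method for convex optimization," Mathematics of Operations Research, vol. 47, 2022.
4. L. Bergamaschi, J. Gondzio, and G. Zilli, "Preconditioning indefinite systems in interior point methods for optimization," Computational Optimization and Applications, vol. 28, pp. 149–171, 2004.
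5. J. van den Brand, "A deterministic linear program solver in current matrix multiplication time," in Proc. SODA, 2020.
6. H.J. Brascamp and E.H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," Journal of Functional Analysis, vol. 22, pp. 366–389, 1976.
7. S. Bubeck and R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," in Proc. COLT, 2015.
8. M.B. Cohen, Y.T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," Journal of the ACM, vol. 68, 2021.
9. S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811, 2022.
10. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in Proc. NIPS, 2015.
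11. M. Fradelizi, M. Madiman, and L. Wang, "Optimal concentration of information content for log-concave densities," in High Dimensional Probability VII, Birkhäuser, 2016.
12. B. Helffer, "Remarks on decay of correlations and Witten Laplacians, Brascamp–Lieb inequalities and semiclassical limit," Journal of Functional Analysis, vol. 155, 1998.
13. A.T. Kalai and S. Vempala, "Simulated annealing for convex optimization," Mathematics of Operations Research, vol. 31, pp. 253–266, 2006.
14. C. Keller, N.I.M. Gould, and A.J. Wathen, "Constraint preconditioning for indefinite linear systems," SIAM Journal on Matrix Analysis and Applications, vol. 21, pp. 1300–1317, 2000.
15. M. Ledoux, "Logarithmic Sobolev inequalities for unbounded spin systems revisited," in Séminaire de Probabilités XXXV, Springer, 2001.
16. Y.T. Lee, A. Sidford, and S. Vempala, "Efficient convex optimization with membership oracles," in Proc. COLT, 2018.
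17. Y.T. Lee, Z. Song, and Q. Zhang, "Solving empirical risk minimization in the current matrix multiplication time," in Proc. COLT, 2019.
18. Y.T. Lee and S. Vempala, "Tutorial on the robust interior point method," arXiv:2108.04734, 2021.
19. L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," Random Structures and Algorithms, vol. 30, pp. 307–358, 2007.
20. H. Lu, R.M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," SIAM Journal on Optimization, vol. 28, pp. 333–354, 2018.
21. L. Lukšan and J. Vlček, "Indefinitely preconditioned inexact Newton method for large sparse equality constrained nonlinear programming problems," Numerical Linear Algebra with Applications, vol. 5, pp. 219–247, 1998.
22. Y. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.
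23. V.Yu. Protasov, "Algorithms for approximate calculation of the minimum of a convex function from its values," Mathematical Notes, vol. 59, pp. 69–74, 1996.
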